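# The inverse shortest paths problem without its upper bounds: an exact linear relaxation for local surveys of convexly foliated media

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds on travel times make the inverse shortest paths problem NP-hard, whereas lower bounds define a convex set. We give geometric conditions under which the upper bounds can be discarded in tomography, even if the sensors cover only a patch of the surface. The medium is smooth and of dimension at least three, with known anisotropy and unknown slowness. A known height function $z$ must foliate the region $z\ge0$ by surfaces that are strictly convex for the rays. The ground surface must be strictly convex there and not tangent to $z=0$. The rays that cross the region from surface to surface must be first arrivals without conjugate points.

We prove that, among all measurable slownesses $\sigma$ producing no earlier arrival, the true one is then the only minimiser of $\int z^M\sigma$ in this region, for every large $M$. As a consequence, one linear program of polynomial size recovers the slowness from a sufficiently dense survey, with no starting point. Its error in a weighted weak norm is proportional to the error in the data.

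**Keywords:** shortest paths, inverse problems, linear programming, seismic tomography, minimal fillings.

## 1 Introduction

In an inverse shortest paths problem, the weights of a network are inferred from observations of its shortest paths. Burton and Toint [5] solved the problem by convex programming when the paths themselves are observed. Burton, Pulleyblank and Toint [4] then considered observations consisting of an interval for each travel time. The lower bounds remain convex, but the upper bounds do not, and these authors proved that global optimisation becomes NP-hard. They therefore proposed a method for local minimisation. Further hard cases, and polynomial cases with a single origin, are described in [7].

Two applications lie behind this work. In seismic tomography, one seeks the slowness of the ground from times measured on a limited part of its surface. The rays are unknown, and little can be assumed about the deep interior. In traffic modelling, one seeks local costs from journey times, and these costs also depend on the direction of travel. In both cases the object of interest is the true medium, which a local minimiser need not resemble.

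We show that, for the media described in the abstract, the true slowness is the solution of a linear program involving *only the lower bounds*. The objective is explicit and can be written down before any ray is known. The main result, Theorem 1, is a quantitative form of this statement. It also shows that a weighted least squares problem loses nothing when its upper bounds are removed, provided the data are exact and the *a priori* estimate is smooth and lies below the truth. It yields a stability estimate that is linear in the data error, and a polynomial algorithm (Theorem 5).

Berryman [3] observed that the lower bounds define a convex set with the true medium on its boundary. When the whole surface is observed and *all* rays are first arrivals, the true medium has least volume in this set. This classical fact follows from Santaló's formula and Hölder's inequality, and belongs to the theory of minimal fillings [6, 8, 9]. Its proof uses every direction through every point, so it does not apply to a local survey. Theorem 1 is a local counterpart.

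For local surveys, the closest work is that of Stefanov, Uhlmann and Vasy [13]. They proved uniqueness of a smooth conformal factor of a Riemannian metric. They also proved Hölder stability, with an unspecified exponent, for pairs of media that are close in $C^2$ and bounded in some $C^k$. Their global results, which use all arrivals, allow conjugate points, and [14] allows an unknown Riemannian anisotropy. We cover neither of these cases. On the other hand, our comparison is one-sided and allows any measurable competitor, however far from the truth. It holds for any known Finsler anisotropy. Klibanov [11] uses Carleman weights to obtain a convex functional for a different survey, with sources on a line.

Our proof constructs a *positive* flow of rays with a prescribed density. Signed flows with prescribed density were obtained for complete surveys by Pestov and Uhlmann [12]. We borrow the Gaussian localisation to nearly turning rays, and its symbol calculation, from Uhlmann and Vasy [16], and the unequal scaling of horizontal and vertical directions from Vasy [17]. To our knowledge, the positivity of the flow, the power weight and the resulting extremal principle are new.

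Section 2 states the problem and the assumptions. Section 3 proves the extremal principle. The algorithm is described and analysed in Section 4. Section 5 gives examples, including one showing that Theorem 1 fails in the plane, and Section 6 concludes.

## 2 The problem

Let $D\subset\mathbf R^d$, $d\ge3$, be a compact convex body with smooth boundary. Write $D=\{\beta\le0\}$, where $\beta$ is smooth, is negative in the interior of $D$, tends to infinity at infinity, and has nonzero gradient on $\partial D$.

The anisotropy is a known Finsler metric $H(p,v)$. Thus, for $v\neq0$, the function $H$ is smooth, positive and positively homogeneous of degree one in $v$, and the Hessian of $H^2$ in $v$ is positive definite. We do not require $H(p,v)=H(p,-v)$. The isotropic case is $H=|v|$.

A *slowness* is any Borel function $\sigma\ge0$ on $D$. The time along a rectifiable curve $\gamma$ and the travel time from $o$ to $r$ are

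$$\sigma(\gamma)=\int\sigma(\gamma(s))\,H(\gamma(s),\dot\gamma(s))\,ds,\qquad T_\sigma(o,r)=\inf_\gamma\sigma(\gamma),$$

where the infimum is over curves in $D$ from $o$ to $r$.

The true slowness $\rho$ is smooth and positive, and we extend it to $\mathbf R^d$. We choose units so that $\rho\le1$ on $D$. A *ray* is a geodesic of $\rho H$, parametrised by Euclidean length. The ray leaving $p$ in the unit direction $v$ is denoted by $\gamma_{p,v}$. The points $p$ and $\gamma_{p,v}(s)$, $s\ne0$, are *conjugate* if the map $(v,s)\mapsto\gamma_{p,v}(s)$ is singular there. A *chord* is a segment of a ray in $D$ with both ends on $\partial D$. A chord from $o$ to $r$ is a *first arrival* if its time is $T_\rho(o,r)$.

The region under study is described by a known smooth *height function* $z$, whose zero level is the bottom of the region. Put

$$K=\{p\in D: z(p)\ge0\},\qquad \Sigma=K\cap\partial D,$$

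and let $\Gamma$ be the set of chords contained in $K$. We suppose that $K$ is nonempty and make the following assumptions.

- **A1.** On $K$ we have $\nabla z\neq0$. A ray tangent to a level set of $z$ at a point of $K$ satisfies $(z\circ\gamma)''>0$ there.
- **A2.** A ray tangent to $\partial D$ at a point of $\Sigma$ satisfies $(\beta\circ\gamma)''>0$ there. The surface $z=0$ is nowhere tangent to $\partial D$.
- **A3.** Every chord in $\Gamma$ is a first arrival and contains no pair of conjugate points.

Assumption A1 says that horizontal rays bend upwards. It is the convex foliation condition of [13, 16]. No geometric assumption is made outside $K$, where rays may be trapped or form caustics.

With exact data, the inverse problem asks for a slowness satisfying both $T_\sigma\ge T_\rho$ and $T_\sigma\le T_\rho$ on $\Sigma\times\Sigma$. We drop the second family of constraints and consider

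$$\min_{\sigma\ge0}\ \int_K z^M\sigma \tag{1}$$

subject to

$$T_\sigma(o,r)\ge T_\rho(o,r),\qquad o,r\in\Sigma. \tag{2}$$

This is a linear program, since (2) imposes one linear inequality for each curve from $o$ to $r$.

Errors will be measured in the norm

$$\|g\|_*=\sup\Big\{\int_K g\psi:\ \|\psi\|_{C^2(\mathbf R^d)}\le1\Big\},$$

which vanishes only if $g=0$ almost everywhere on $K$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $D,H,z,\rho$ and other fixed smooth functions, but not on $\sigma$, $M$ or the data error $\delta$.

## 3 The redundancy of the upper bounds

### 3.1 An extremal principle

Consider first a finite network with true weights $w^*$. Send nonnegative flows $\nu_P$ along shortest paths $P$ between observed pairs, and let $\omega$ be the vector of arc loads. Any $w$ that shortens no observed distance satisfies

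$$\omega^T(w-w^*)=\sum_P\nu_P\,\big(w(P)-w^*(P)\big)\ge0 .$$

Hence $w^*$ minimises $\omega^Tw$ under the lower bounds alone. This is the duality of traffic equilibrium [2], and also the idea of Beurling's criterion for extremal length [1]. The difficulty is that $\omega$ has to be chosen without knowing the paths. We shall see that, for every medium satisfying A1–A3, the function $z^M$ is such a load once $M$ is large.

**Theorem 1.** *Let $d\geq3$, assume A1–A3, and let $f$ be smooth and positive. There are $c,C,M_0>0$ with the following property. Let $M\ge M_0$ and $\delta\ge0$, and let $\sigma$ be a slowness with $\int_Kz^M\sigma<\infty$ such that*

$$\sigma(\gamma)\ge\rho(\gamma)-\delta\qquad\text{for all }\gamma\in\Gamma. \tag{3}$$

*Then*

$$\int_K z^Mf\,(\sigma-\rho)\ \ge\ c\,\|z^M(\sigma-\rho)\|_*-C^M\delta . \tag{4}$$

*In particular, (4) holds whenever $T_\sigma\ge T_\rho-\delta$ on $\Sigma\times\Sigma$.*

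The theorem rests on the following result, proved in Section 3.3.

**Proposition 2.** *Under the same assumptions, there are $c,C,M_0>0$ such that, if $M\ge M_0$ and $\|\psi\|_{C^2}\le c$, some positive measure $\nu$ on $\Gamma$ of mass at most $C^M$ satisfies*

$$\int_\Gamma\sigma(\gamma)\,d\nu(\gamma)=\int_Kz^M(f+\psi)\,\sigma\qquad\text{for every slowness }\sigma. \tag{5}$$

**Proof of Theorem 1.** Apply (5), with $-\psi$ in place of $\psi$, to $\sigma$ and to $\rho$. Subtracting and using (3) gives

$$\int_Kz^Mf(\sigma-\rho)\ge\int_Kz^M\psi\,(\sigma-\rho)-C^M\delta .$$

Taking the supremum over $\psi$ proves (4). For the last assertion, a chord $\gamma\in\Gamma$ from $o$ to $r$ satisfies $\sigma(\gamma)\ge T_\sigma(o,r)$, while $\rho(\gamma)=T_\rho(o,r)$ by A3. □

**Corollary 3.** *Let $d\ge3$ and assume A1–A3. Each of the following statements holds for all sufficiently large $M$.*

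1. *The slowness $\rho$ solves (1)–(2), and every solution equals $\rho$ almost everywhere on $K$.*
2. *The same is true for the weighted volume $\int_Kz^M\sigma^d$, and for the least squares objective $\int_Kz^M(\sigma-\bar\rho)^2$ with a given smooth estimate $\bar\rho<\rho$.*
3. *If a second smooth positive slowness $\tilde\rho$ satisfies A1–A3 for the same $z$, then, with $C$ depending on both media,*

$$\|z^M(\tilde\rho-\rho)\|_*\le C^M\sup_{\Sigma\times\Sigma}|T_{\tilde\rho}-T_\rho| .$$

**Proof.** The first statement is (4) with $f=1$ and $\delta=0$. For the second, bound the convex integrand below by its tangent at $\rho$, and take $f=d\rho^{d-1}$ or $f=2(\rho-\bar\rho)$ on $K$. For the third, write (4) with $f=1$ for each medium against the other, and add the two inequalities. □

### 3.2 An analytic lemma

Write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. The class $S^m$ consists of the functions $a(X,\zeta)$ on $\mathbf R^d\times\mathbf R^d$ such that $|\partial_X^i\partial_\zeta^ja|\le C_{ij}\langle\zeta\rangle^{m-|j|}$ for all multi-indices $i,j$. The best constants are the *seminorms* of $a$. The associated operator is

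$$\mathrm{Op}(a)u(X)=(2\pi)^{-d}\int e^{iX\cdot\zeta}a(X,\zeta)\hat u(\zeta)\,d\zeta .$$

We use two standard facts about these operators [15, Chapter VI].

- **P1.** If $\mu$ and $\mu-m$ are positive and not integers, then $\mathrm{Op}(a)$ maps the Hölder space $C^\mu$ to $C^{\mu-m}$. Its norm is controlled by finitely many seminorms of $a\in S^m$.
- **P2.** If $a\in S^m$ and $b\in S^{m'}$, then $\mathrm{Op}(a)\mathrm{Op}(b)=\mathrm{Op}(ab+e)$ with $e\in S^{m+m'-1}$. Each seminorm of $e$ is controlled by products of finitely many seminorms of $a$ and of $\nabla_Xb$.

**Lemma 4.** *Let $A(\vartheta,\kappa,t)$ be smooth on $\mathbf S^{d-2}\times\mathbf R^2$ and rapidly decreasing with all its derivatives. For $\zeta=(\eta,\xi)\in\mathbf R^{d-1}\times\mathbf R$, put*

$$a(\zeta)=\iiint A(\vartheta,\kappa,t)\,e^{it(\eta\cdot\vartheta+\xi\kappa)}\,dt\,d\kappa\,d\vartheta . \tag{6}$$

*Then $a\in S^{-1}$, and the linear map $A\mapsto a$ is continuous. Suppose moreover that $d\ge3$ and*

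$$A=J_0(\vartheta)\exp\Big(-\frac{\kappa^2}{2b(\vartheta)}-\frac{b(\vartheta)t^2}{2}\Big), \tag{7}$$

*with $J_0$ and $b$ smooth and positive. Then $a(\zeta)\ge c\langle\zeta\rangle^{-1}$, and hence $1/a\in S^1$.*

**Proof.** Substitute $e=(\vartheta,\kappa)/\langle\kappa\rangle\in\mathbf S^{d-1}$ and $r=t\langle\kappa\rangle$. The new amplitude is smooth in $(e,r)$, vanishes to infinite order at the two poles, and decreases rapidly in $r$. Integration in $r$ gives

$$a(\zeta)=\int_{\mathbf S^{d-1}}G(e,e\cdot\zeta)\,de,$$

where $G$ and its derivatives decrease rapidly in the second argument. Any such integral is at most $C\int\langle e\cdot\zeta\rangle^{-2}de\le C\langle\zeta\rangle^{-1}$.

The field $\zeta\cdot\partial_\zeta$ turns this integral into another of the same form. So do the rotation fields $\zeta_i\partial_{\zeta_j}-\zeta_j\partial_{\zeta_i}$, after integration by parts on the sphere. For $|\zeta|\ge1$, each $|\zeta|\partial_{\zeta_i}$ is a combination of these fields with smooth coefficients homogeneous of degree zero. The first assertion follows.

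For (7), two Gaussian integrations give

$$a(\zeta)=\frac{2\pi}{\langle\xi\rangle}\int_{\mathbf S^{d-2}}J_0(\vartheta)\exp\Big(-\frac{(\eta\cdot\vartheta)^2}{2b(\vartheta)\langle\xi\rangle^2}\Big)\,d\vartheta .$$

Since $d\ge3$, the set where $|\eta\cdot\vartheta|\le\langle\xi\rangle$ has measure at least $c\min(1,\langle\xi\rangle/|\eta|)$. This proves the lower bound. □

### 3.3 A positive flow with prescribed load

We now prove Proposition 2. From each point $q$ we launch a narrow bundle of nearly horizontal rays, with an intensity $u(q)$ to be determined. The resulting load is $z^MNu$ for a linear operator $N$. For large $M$, almost all the load at a point comes from nearby launches. This gives a positive approximate solution of $Nu=f+\psi$. We then show that $N$ has a right inverse bounded independently of $M$, so that the exact solution is still nonnegative.

**The rays to be used.** Put $K_j=\{\beta\le j,\ z\ge0\}$ for $j=1,\dots,4$. By multiplying $\beta$ by a large constant, we can make these compact sets as close to $K$ as we wish. We may therefore assume that A1 holds on $K_4$. We may also assume that, at points of $K_4$ with $\beta\ge0$,

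$$(\beta\circ\gamma)'=0\quad\Longrightarrow\quad(\beta\circ\gamma)''>0 . \tag{8}$$

For a point $q$ and a unit direction $v$, let

$$\lambda=(z\circ\gamma_{q,v})'(0),\qquad \alpha=\tfrac12(z\circ\gamma_{q,v})''(0),$$

and define the launching set

$$S_\varepsilon=\{(q,v):\ q\in K_3,\ |\lambda|\le\varepsilon\sqrt{z(q)}\}.$$

By A1 and compactness, for a large constant $L$ the function $e^{Lz}$ has second derivative at least $c$ along all rays in $K_4$. Integrating twice and using the mean value theorem gives

$$z(\gamma_{q,v}(s))\ge z(q)-C|\lambda s|+cs^2$$

while the ray stays in $K_4$. For $(q,v)\in S_\varepsilon$, it follows that

$$z(\gamma_{q,v}(s))\ge(1-C_1\varepsilon^2)\,z(q)+c_1s^2 . \tag{9}$$

Fix $\varepsilon_0$ such that $C_1\varepsilon_0^2\le1/2$ and $\alpha\ge c$ on $S_{\varepsilon_0}$.

By (9), a ray launched from $S_{\varepsilon_0}$ cannot leave $K_4$ through $z=0$. In each direction it reaches $\beta=4$ after a bounded length, and it does so transversally by (8). We stop it there and call the result a *launched segment*. Again by (8), such a segment meets $D$ in one chord of $\Gamma$, in one point, or not at all.

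After a further rescaling of $\beta$, which does not affect (9), no launched segment contains a point conjugate to its launching point. Otherwise we could let $K_4$ shrink to $K$ and pass to a limit. Conjugate points cannot be arbitrarily close along a ray, so the limit would be a nontrivial segment in $K$ with conjugate ends. By (9) it would extend to a chord of $\Gamma$, contrary to A3.

**The load operator.** Let $\varepsilon\le\varepsilon_0$ be a constant to be chosen below. Let $\chi\geq0$ be a smooth cutoff, equal to one near zero and supported in $(-\varepsilon,\varepsilon)$. For a bounded function $u$ on $\{z>0\}$ that vanishes outside $K_3$, launch rays according to the measure

$$M\,u(q)\,z^{M-1}\,\chi\Big(\frac{\lambda}{\sqrt z}\Big)\exp\Big(-\frac{M\lambda^2}{2\alpha z}\Big)\,dq\,dv,\qquad z=z(q). \tag{10}$$

Let $\nu$ be the induced measure on chords, discarding the segments that contain no chord. If $0\le u\le C$, then $\nu$ is positive and has mass at most $C^M$.

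By Tonelli's theorem and a change of variables along the ray flow,

$$\int_\Gamma\sigma(\gamma)\,d\nu=\int_Kz^M\,(Nu)\,\sigma, \tag{11}$$

where

$$Nu(p)=M\iint u(q)\,\chi\Big(\frac{\lambda}{\sqrt{z(q)}}\Big)\,e^{-MQ}\,\frac{j(p,v,s)}{z(q)}\,ds\,dv,\qquad Q=\log\frac{z(p)}{z(q)}+\frac{\lambda^2}{2\alpha z(q)} . \tag{12}$$

Here $q=\gamma_{p,v}(s)$, and $\lambda$ and $\alpha$ are evaluated at $q$ along this ray. The smooth positive factor $j$ is the product of $H(p,v)$ and the Jacobian of the flow. The integral is restricted to those $(v,s)$ for which $p$ lies on the segment launched from $q$.

We use (12) to define $Nu(p)$ whenever $\beta(p)<4$ and $z(p)>0$. The restriction on $(v,s)$ is then locally constant, because launched segments end transversally on $\beta=4$. It contributes no terms when we differentiate.

It remains to find a nonnegative $u$, bounded independently of $M$, with $Nu=f+\psi$ on $K\cap\{z>0\}$.

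**Coordinates.** Cover $K_4$ by finitely many coordinate patches $(y,z)$ with $y\in\mathbf R^{d-1}$. Around a point $(y_0,z_0)$ with $z_0>0$, use the variables

$$\hat y=\frac{y-y_0}{\sqrt{z_0}},\qquad \hat z=\frac z{z_0},\qquad \hat s=\frac s{\sqrt{z_0}},\qquad \hat\lambda=\frac{\lambda}{\sqrt{z_0}} .$$

A nearly horizontal unit direction has components $(m\theta,\lambda)$ in the patch, where $\theta\in\mathbf S^{d-2}$ and $m$ is a smooth positive function of the point, $\theta$ and $\lambda$. The ray equations become

$$\frac{d\hat y}{d\hat s}=m\theta,\qquad\frac{d\hat z}{d\hat s}=\hat\lambda,\qquad\frac{d\hat\lambda}{d\hat s}=2\alpha,\qquad\frac{d\theta}{d\hat s}=\sqrt{z_0}\;\Theta, \tag{13}$$

where $m,\alpha,\Theta$ are smooth functions of the unscaled variables. These equations depend smoothly on $(y_0,\sqrt{z_0})$ *up to and including* $z_0=0$, where their solutions are parabolas. The parameters thus range over a compact set. This is why the estimates below are uniform down to the bottom of the region.

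The *box* of radius $r_0$ around $(y_0,z_0)$ is the ball $|x|<r_0$ in the coordinates $x=(\hat y,\log\hat z)$. Fix $r_0$ so small that boxes centred in $K_1$ lie in $K_2$, and that boxes centred in $K_3$ lie in $\{\beta<4\}$ and in a patch. Changes of coordinates between overlapping boxes have uniformly bounded derivatives and only translate the last coordinate. A smooth function on $\mathbf R^d$ has uniformly bounded derivatives in all boxes.

The boxes are uniformly comparable to balls of the metric $|dp|^2/z+dz^2/z^2$. A maximal separated set for this metric therefore provides a countable family of boxes, centred in $K_1$, each of which meets boundedly many others. It also provides functions $\phi_i$, supported within radius $r_0/4$ in the $i$-th box, with $\sum\phi_i=1$ on $K_1\cap\{z>0\}$. Choose two further cutoffs in each box:

- $\phi_i'$ equals one on the support of $\phi_i$ and is supported within radius $r_0/2$;
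- $\phi_i''$ equals one within radius $2r_0/3$ and is supported within radius $3r_0/4$.

All these functions have uniformly bounded derivatives in $x$.

Finally, put $\hbar=M^{-1/2}$ and stretch each box by

$$X=(\hbar^{-1}\hat y,\ \hbar^{-2}\log\hat z).$$

Let $\|g\|_\mu$ be the supremum, over our family of boxes, of the $C^\mu$ norm of $g$ in $X$. Changes of the coordinates $X$ still have derivatives bounded independently of $\hbar$, since the last coordinate is only translated. Note that $\|g\|_{3/2}$ is controlled by the $C^2$ norms of $g$ in the coordinates $x$.

Take a smooth cutoff $\chi_0$, equal to one on $[-s_0/2,s_0/2]$ and supported in $(-s_0,s_0)$. Split $N=N_{\rm near}+N_{\rm far}$ by inserting $\chi_0(s/\sqrt{z(p)})$ and its complement in (12).

**The near part.** On the support of this part, $z(q)\le2z(p)$ by (9). Hence $\hat s$ and the scaled slopes at $p$ and $q$ are $O(s_0+\varepsilon)$. We take $s_0$ and $\varepsilon$ so small that $|x(q)-x(p)|<r_0/10$ whenever one of the two points lies within radius $3r_0/4$ in a box. Write

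$$x(q)-x(p)=\tau\,(\vartheta,k),\qquad\vartheta\in\mathbf S^{d-2},$$

where $\tau$ has the sign of $s$. The left side is $\hat s$ times a smooth vector with nonzero horizontal part, so $\vartheta,k,\tau$ are smooth in the ray variables. With $\hat\lambda$ evaluated at $q$, equations (13) give

$$\vartheta=\theta+O_1,\qquad\tau=m\hat s+O_2,\qquad k=\frac{\hat\lambda-\alpha\hat s}{m\hat z}+O_2,$$

where $O_l$ denotes a smooth term vanishing to order $l$ at $\hat\lambda=\hat s=0$. For small $s_0$ and $\varepsilon$, we may therefore use $(\vartheta,k,\tau)$ as variables of integration. Moreover,

$$Q=\frac1{\hat z}\Big(-\hat\lambda\hat s+\alpha\hat s^2+\frac{\hat\lambda^2}{2\alpha}\Big)+O_3=\frac{k^2}{2b}+\frac{b\tau^2}{2}+O_3, \tag{14}$$

where $b(x,\vartheta)>0$ is the value of $\alpha/(m^2\hat z)$ at $k=\tau=0$. Reducing $s_0$ and $\varepsilon$ again, we obtain $Q\ge c(k^2+\tau^2)$ on the support. We now fix $s_0$. All of the above remains true if $\varepsilon$ is later decreased.

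Since $ds\,d\lambda/z(q)=d\hat s\,d\hat\lambda/\hat z(q)$, no power of $z_0$ remains in (12). Substituting $k=\hbar\kappa$ and $\tau=\hbar t$ absorbs the factor $M$ and gives

$$N_{\rm near}u(X)=\iiint A_\hbar(x,\vartheta,\kappa,t)\;u\big(X+t(\vartheta,\kappa)\big)\,dt\,d\kappa\,d\vartheta, \tag{15}$$

$$A_\hbar=J(x,\vartheta,\hbar\kappa,\hbar t)\,\exp\big(-\hbar^{-2}Q(x,\vartheta,\hbar\kappa,\hbar t)\big).$$

The function $J$ contains the cutoffs and Jacobians. It is uniformly smooth, and $J(x,\vartheta,0,0)\ge c$.

By (14), the function $\hbar^{-2}Q(x,\vartheta,\hbar\kappa,\hbar t)$ is smooth up to $\hbar=0$. On the support of $J$ it is at least $c(\kappa^2+t^2)$, and its derivatives grow polynomially in $(\kappa,t)$. Thus $A_\hbar$ and $\partial_\hbar A_\hbar$ decrease rapidly with all their derivatives, uniformly in $\hbar$ and in the box. The limit $A_0$ has the form (7).

Let $a_\hbar(x,\zeta)$ be the symbol (6) associated with $A_\hbar$. Then $\phi_i''N_{\rm near}=\mathrm{Op}(\phi_i''a_\hbar)$ in the $i$-th box. Lemma 4 shows that, uniformly,

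$$a_\hbar=a_0+O(\hbar)\ \text{ in }S^{-1},\qquad 1/a_0\in S^1 .$$

These symbols and the cutoffs depend on $X$ only through $x$, so their $X$-derivatives are $O(\hbar)$. By P2,

$$N_{\rm near}\;\phi_i'\,\mathrm{Op}(\phi_i'/a_0)\,\phi_i=\phi_i+\mathrm{Op}(e_i),\qquad e_i=O(\hbar)\ \text{ in }S^0,$$

and the output of this operator is supported in the box. For $g$ vanishing outside $K_1$, define

$$Bg=\sum_i\phi_i'\,\mathrm{Op}(\phi_i'/a_0)(\phi_ig),$$

each term being computed in its own box. The function $Bg$ vanishes outside $K_2$. It is real, because $a_0$ is real and even in $\zeta$. Property P1 and the bounded overlap of the boxes give

$$\|Bg\|_{1/2}\le C\|g\|_{3/2},\qquad\|N_{\rm near}Bg-g\|_{3/2}\le C\hbar\,\|g\|_{3/2}. \tag{16}$$

**The far part.** Here $s^2\ge s_0^2z(p)/4$. Inequality (9) gives $s^2\le Cz(p)$ and

$$(1-C_1\varepsilon^2)\,z(q)\le(1-c_1s_0^2/4)\,z(p).$$

Fix $\varepsilon$ so small that this implies $z(q)\le(1-c_2)z(p)$ for some $c_2\in(0,1)$.

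Use the scaling of a box containing $p$, so that $\hat z(p)$ is comparable to one. Up to uniformly smooth factors independent of $M$, the amplitude multiplying $u(q)$ in (12) is

$$M\Big(\frac{\hat z(q)}{\hat z(p)}\Big)^{M-1}\chi\Big(\frac{\hat\lambda}{\sqrt{\hat z(q)}}\Big)\exp\Big(-\frac{M\hat\lambda^2}{2\alpha\hat z(q)}\Big).$$

Each derivative costs at most a factor $CM/\hat z(q)$. For large $M$, the amplitude extended by zero to $\hat z(q)\le0$ is therefore $C^2$, with norm at most $CM^3(1-c_2)^{M-3}$.

Next, the map $(v,s)\mapsto q$ is a local diffeomorphism on the closure of the support, since there are no conjugate points. This holds uniformly, as we check in two cases.

- If $z_0$ is below a small fixed threshold, the segment from $p$ to $q$ stays in one patch and (13) applies, with $c\le|\hat s|\le C$ and $|\hat\lambda|\le C$. At $z_0=0$ the displacement is $(m\theta\hat s,\ \hat\lambda_p\hat s+\alpha\hat s^2)$, where $\hat\lambda_p$ is the slope at $p$, and $m,\alpha$ depend only on $y_0$ and $\theta$. This is also a local diffeomorphism in $(\theta,\hat\lambda_p,\hat s)$ for $\hat s\neq0$. Compactness gives uniformity in the scaled variables.
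- If $z_0$ is above the threshold, compactness applies directly in the unscaled variables.

A finite partition of unity now allows us to take $q$, scaled in the first case, as the variable of integration. Then $N_{\rm far}u(p)$ is a sum of boundedly many integrals of $u$, over bounded sets, against kernels whose $C^2$ norms in $x(p)$ are at most $Ce^{-cM}$. No derivative falls on $u$, and so

$$\|N_{\rm far}u\|_{3/2}\le Ce^{-cM}\sup|u| . \tag{17}$$

**Correction and positivity.** Let $\chi_1$ and $\chi_2$ be smooth functions of $\beta$ with values in $[0,1]$. The first equals one for $\beta\le0$ and zero for $\beta\ge1$. The second equals one for $\beta\le2$ and zero for $\beta\ge3$.

By (16) and (17), the operator $R=\chi_1(NB-I)$ has norm $O(\hbar)$ on the Banach space of functions vanishing outside $K_1$, with norm $\|\cdot\|_{3/2}$. For large $M$, the operator $I+R$ thus has an inverse of norm at most two.

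The function $\bar a(p)=a_0(x,0)$ is the limit of $N_{\rm near}1(p)$ as $\hbar\to0$, so it does not depend on the box. It is uniformly smooth in the boxes and lies between two positive constants. Put

$$u_0=\chi_2f/\bar a .$$

This function is bounded and nonnegative, and it is at least $c$ on $K_2\cap\{z>0\}$. In (15), the argument of $u_0$ is displaced by $(\hbar t\vartheta,\hbar^2t\kappa)$ in the coordinates $x$. The rapid decrease of $A_\hbar$, the estimate $A_\hbar-A_0=O(\hbar)$ and (17) therefore give

$$\|\chi_1(Nu_0-f)\|_{3/2}\le C\hbar .$$

Now define

$$g=(I+R)^{-1}\chi_1(f+\psi-Nu_0),\qquad u=u_0+Bg .$$

On $K\cap\{z>0\}$ we have $\chi_1=1$. Hence $NBg=g+Rg=f+\psi-Nu_0$ there, that is, $Nu=f+\psi$.

The correction $Bg$ vanishes outside $K_2$ and satisfies

$$\sup|Bg|\le C\big(\hbar+\|\psi\|_{C^2}\big).$$

If $M$ is large and $\|\psi\|_{C^2}$ is below a fixed constant, then $0\le u\le C$. The measure (10) is positive, and (11) becomes (5). This proves Proposition 2. □

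## 4 An algorithm for computing the slowness

We now pass to finitely many inexact observations. We are given pairs $(o_i,r_i)$ of points of $\partial D$, and rational bounds

$$l_i\le T_\rho(o_i,r_i)\le u_i\le l_i+\delta,\qquad i=1,\dots,n, \tag{18}$$

where $1/\delta$ is an integer. The survey is *$\delta$-dense* if every chord of $\Gamma$ starts within $\delta$ of some $o_i$ and ends within $\delta$ of the corresponding $r_i$. All ordered pairs from a $\delta$-net of $\Sigma$ form such a survey.

For statements about running time, the dimension and the known objects $D,H,z$ are fixed. We assume that membership in $D$ can be tested, and $H$ and $z$ evaluated, in polynomial time.

### 4.1 The network

Let $h=\delta^2$. The nodes are the points of $h\mathbf Z^d\cap D$. For $p\in D$, let $[p]$ be a nearest node, with ties broken in a fixed order. Then $|p-[p]|\le Ch$ for small $\delta$.

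There is an arc from node $x$ to node $y$ whenever $0<|y-x|\le2\delta$. Its length is a rational number $\ell_{xy}$ between $H(x,y-x)$ and $H(x,y-x)+h$. Its weight is $s_x\ell_{xy}$, where $s_x$ is the unknown slowness at $x$. Let $\omega_x$ be a rational number within $\delta$ of $\max(z(x),0)^M$. We solve

$$\min_{0\le s\le2}\ \sum_x\omega_xs_x \tag{19}$$

subject to

$$\mathrm{dist}_s([o_i],[r_i])\ge l_i-\delta,\qquad i=1,\dots,n, \tag{20}$$

where $\mathrm{dist}_s$ is the cost of a shortest path. The $i$-th constraint holds exactly when there are node potentials $\pi^i$ such that

$$\pi^i_y-\pi^i_x\le s_x\ell_{xy}\ \text{ on every arc},\qquad\pi^i_{[r_i]}-\pi^i_{[o_i]}\ge l_i-\delta .$$

Thus (19)–(20) is an explicit linear program with $O(n\delta^{-3d})$ constraints. It can be built and solved in time polynomial in $n$, $M$, $1/\delta$ and the length of the data [10].

### 4.2 Local averaging

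Point values are obtained from Sobolev's averaged Taylor polynomials. By A1 and A2, there is a smooth vector field along which $z$ increases on $K\cap\{z=0\}$ and $\beta$ decreases on $\Sigma$. For small $t$, moving along it takes each $p\in K$ to a point $p_t$ with $|p-p_t|\le Ct$, such that the ball of radius $2t$ around $p_t$ lies in $D\cap\{z\ge t\}$.

Fix an integer $E\ge1$ and a smooth probability density $\varphi$ supported in the unit ball. Let $(P_j)$ be an orthonormal basis, for the weight $\varphi$, of the polynomials of degree less than $E$. The kernel

$$\Lambda_p(q)=t^{-d}\,\varphi\Big(\frac{q-p_t}t\Big)\sum_jP_j\Big(\frac{p-p_t}t\Big)P_j\Big(\frac{q-p_t}t\Big)$$

satisfies $\int P\Lambda_p=P(p)$ for every such polynomial $P$.

### 4.3 The algorithm

**Step 0: Discretisation.** Build the network of Section 4.1.

**Step 1: Optimisation.** Solve (19)–(20), and set $\sigma(p)=s_{[p]}$.

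**Step 2: Averaging.** At any desired point $p\in K$, return $\tilde\sigma(p)=h^d\sum_xs_x\Lambda_p(x)$.

The upper bounds $u_i$ appear in none of these steps. Their only role is to guarantee that the lower bounds are accurate.

### 4.4 Some properties of the algorithm

**Theorem 5.** *Let $d\ge3$ and assume A1–A3. There are $\delta_0,M_0,C>0$ such that the following holds for every $\delta$-dense survey satisfying (18) with $\delta\le\delta_0$.*

1. *For $M\ge M_0$, the linear program is feasible, and each of its solutions satisfies*
$$\|z^M(\sigma-\rho)\|_*\le C^M\delta .$$
2. *Fix $M\ge M_0$ and $\epsilon>0$. For suitable $E$ and $t$, we have $\sup_K|\tilde\sigma-\rho|=O(\delta^{1-\epsilon})$ as $\delta\to0$.*
3. *Fix $\epsilon>0$ and take $M=\lceil\sqrt{\log(1/\delta)}\rceil$, which requires no knowledge of $M_0$. For suitable $E$ and $t$, the bound $O(\delta^{1-\epsilon})$ holds uniformly on $K\cap\{z\ge z_1\}$, for each $z_1>0$.*

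**Proof.** We first exhibit a feasible point. The true time along an arc $(x,y)$ is at most $(\rho(x)+C_2\delta)\ell_{xy}$ for some constant $C_2$. Put $s^0_x=\rho(x)+C_2\delta$, which is at most two for small $\delta$. Every path of the network lies in $D$, by convexity. Hence

$$\mathrm{dist}_{s^0}([o_i],[r_i])\ge T_\rho([o_i],[r_i])\ge l_i-Ch\ge l_i-\delta ,$$

and $s^0$ is feasible.

For any $0\le s\le2$, the sum $h^d\sum\omega_xs_x$ differs from $\int_Kz^Ms_{[p]}\,dp$ by at most $C^M\delta$. Comparing an optimal $s$ with $s^0$ therefore gives

$$\int_Kz^M(\sigma-\rho)\le C^M\delta . \tag{21}$$

We next verify (3), with $C\delta$ in place of $\delta$. Let $\gamma:[0,L]\to K$ be a chord of $\Gamma$, and let $(o_i,r_i)$ be a pair close to its ends. The curvature of $\gamma$ is bounded. So is $L$, by the uniform convexity of the exponential of the height used in Section 3.3. For $a\in[0,\delta)$, let $p_j=\gamma(a+j\delta)$ for those $j\geq0$ with $a+j\delta\le L$. Then

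$$[o_i],\ [\gamma(0)],\ [p_0],\ [p_1],\ \dots,\ [\gamma(L)],\ [r_i]$$

is a walk in the network, once consecutive repetitions are removed. Its first two and last two steps cost $O(\delta)$. For the other steps,

$$[p_{j+1}]-[p_j]=\delta\,\dot\gamma(a+j\delta)+O(\delta^2).$$

The cost of the walk is thus at most

$$\delta\sum_j\sigma(p_j)\,H\big(p_j,\dot\gamma(a+j\delta)\big)+C\delta .$$

The mean of this expression over $a$ is $\sigma(\gamma)+C\delta$. Using (20), (18) and A3, we obtain

$$\sigma(\gamma)\ge l_i-C\delta\ge T_\rho(o_i,r_i)-C\delta\ge\rho(\gamma)-C\delta .$$

Theorem 1 with $f=1$, together with (21), proves the first statement.

For the other two, take $t\ge\delta$. The sum in Step 2 differs from $\int\sigma\Lambda_p$ by $O(h/t)=O(\delta)$. Taylor's formula gives $\int\rho\Lambda_p=\rho(p)+O(t^E)$. Consequently,

$$|\tilde\sigma(p)-\rho(p)|\le C^M\delta\,\|z^{-M}\Lambda_p\|_{C^2}+O(t^E+\delta).$$

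Since $z\ge t$ on the support of $\Lambda_p$, the norm on the right is $O(t^{-M-d-2})$ for fixed $M$. Taking $t=\delta^{1/(E+M+d+2)}$ with $E$ large proves the second statement.

If $z(p)\ge z_1$ and $t$ is small, this norm is at most $C^Mt^{-d-2}$, with $C$ depending on $z_1$ and $E$. For the value of $M$ in the third statement, $C^M=\delta^{-o(1)}$, and $M\ge M_0$ for small $\delta$. Taking $t=\delta^{1/(E+d+2)}$ with $E$ large completes the proof. □

No method can have error $o(\delta)$ for all admissible data. Indeed, $\rho$ and $(1-c\delta)\rho$ have the same rays, both satisfy A1–A3, and for small $c$ their travel times fit in the same intervals of width $\delta$. For fixed $M$, the first bound therefore has the optimal order in $\delta$, and the pointwise bounds are optimal up to $\epsilon$ in the exponent.

## 5 Some examples

**A mantle above an arbitrary smooth core.** Let $D$ be the unit ball and $H=|v|$. Take $z=|p|-R$ with $0<R<1$, smoothed near the origin. Assumptions A1 and A2 reduce to the Herglotz condition $\partial_r(r\rho)>0$ for $R\le r=|p|\le1$, where $\rho$ need not be radial. If the chords above radius $R$ are first arrivals without conjugate points, the mantle is recovered by minimising $\int_K(|p|-R)^M\sigma$. Shadow zones or trapped rays in the core do not matter.

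**A small patch.** Suppose that rays tangent to $\partial D$ at a point $p_0$ satisfy $(\beta\circ\gamma)''>0$ there. Take

$$z(p)=\beta(p)+b-a|p-p_0|^2,$$

with $a>0$ small and then $b>0$ small. The region $K$ shrinks to $p_0$ as $b\to0$, and A1 and A2 follow by differentiation. The chords in $K$ are then short, and short geodesics are minimising and free of conjugate points, so A3 holds too.

Our results thus apply near *every* strictly convex boundary point. For two smooth positive media that are both strictly convex at $p_0$, the same $z$ can be used. By Corollary 3, equal travel times near $p_0$ imply equal slownesses near $p_0$. For Riemannian $H$ this uniqueness is Theorem 1.1 of [13]. Here it holds for any Finsler $H$, including costs that differ between opposite directions.

**The plane.** Theorem 1 is false for $d=2$. Take the unit disc with $H=|v|$, $\rho=1$ and $z=|p|-1/2$ near $K$, so that A1–A3 hold. Let

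$$\sigma(p)=1+\varphi(p)\cos(kp_2),$$

where $0\le\varphi\le1$ is a smooth nonzero function supported close to $(3/4,0)$. A chord of $\Gamma$ that meets this support has a direction $v$ with $|v_2|\ge1/2$. Integration by parts shows that (3) holds with $\delta=O(k^{-3})$, and that the left side of (4) is $O(k^{-3})$. Testing against $k^{-2}\varphi\cos(kp_2)$ shows that $\|z^M(\sigma-\rho)\|_*$ is at least a positive multiple of $k^{-2}$. For any fixed $M$, inequality (4) fails as $k\to\infty$.

## 6 Conclusions and perspectives

In dimension at least three and under assumptions A1–A3, the true medium is the unique minimiser, on the surveyed region, of an explicit linear function over the convex set defined by the lower bounds. The constraints responsible for the hardness result of [4] can then be dropped, and one linear program replaces the search among local minima.

The result concerns networks that discretise a smooth medium, and does not affect the NP-hardness of the general problem. The height function must be supplied, and the constants depend on the medium. The network of Section 4 is large, and we have not tested the method numerically. Since a shortest path calculation detects any violated constraint in (20), constraint generation is a natural way to implement it. It would also be useful to estimate $M_0$ for realistic media and to select the height function from the data.
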